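\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\xhdr}[1]{\par\smallskip\noindent\textbf{#1}\ }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem*{excont}{Example 1.1 (cont.)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PR}{\Pi_{\mathrm{rand}}}
\newcommand{\PS}{\Pi_{\mathrm{stby}}}
\newcommand{\PL}{\Pi_{\mathrm{lott}}}

\title{The Price of Market Clearing in Two-Sided Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much profit does a platform lose by posting a single menu of prices and wages that clears the market?
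We answer this question for a continuum of unit-demand consumers and unit-capacity providers with bounded quasilinear preferences over $m$ qualities.

Our main benchmark is rationing by random menus, which includes stock-outs and prices that change over time.
If both sides satisfy single crossing, random menus at most double the profit, whatever the number of qualities, and the factor $2$ is tight.
For arbitrary preferences the worst-case factor is $\Theta(\sqrt m)$: it lies between $\lfloor\sqrt m\rfloor/2$ and $\sqrt m+2$.
The lower bound needs only one price list whose offers sell out, single-crossing consumers, and providers with private fixed and marginal costs.

If traders must commit to a quality before learning whether they are served, the worst-case factor is exactly $2m$.
With lotteries over qualities it is infinite for $m\ge2$.
Both statements hold already under single crossing.
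Finally, we solve the product-form model of Liu, Ma and Xiao with rationing and upgrades allowed, which they left open.
Their cost convexification survives, upgrades are not needed, and the worst-case factor is exactly $2$.
\end{abstract}

\section{Introduction}

Ride-hailing and lodging platforms sell several tiers of a service that they do not produce themselves.
\citet{LMX26} model such a platform as a screening problem with two sides.
The platform posts a price and a wage for each quality, privately informed consumers and providers choose freely, and the resulting supply must cover the resulting demand.
In their model each trader's value or cost is a scalar type times a common function of quality.
For these \emph{product-form} preferences they find the best market-clearing menu by convexifying the cost function.

A platform need not clear the market in this way.
It can let a tier sell out, end a discount, sell standby service, or upgrade some customers at random.
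With one good, it is classical that rationing can raise profit \citep{W88,BR89}.
With several qualities it has a further use: a cheap offer that is only sometimes available draws fewer consumers away from expensive ones.
\citet{LMX26} close by asking whether their results extend to rationing and upgrades.
Behind this lies the question of whether market-clearing menus are the right class to optimize over, in their model and beyond it.
We split it into three parts:
\par\smallskip
\noindent(1) \emph{What does market clearing cost when each side can be ranked by its taste for quality?}
\par\noindent(2) \emph{What can it cost when preferences are arbitrary?}
\par\noindent(3) \emph{Does the form of rationing matter, and does cost convexification survive it?}
\par\smallskip

\subsection{Our contribution and techniques}

We compare the best posted menu with three nested classes of schemes, each of which clears the market only in aggregate.
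Under \emph{random menus}, a trader sees a randomly drawn list of prices or wages and then chooses.
Under \emph{standby offers}, she may also choose a quality that is delivered only with some probability.
Under \emph{lotteries}, the delivered quality may itself be random.
Table~\ref{tab:main} gives the worst-case profit ratios, and the following example accompanies the discussion.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Preferences & Random menus & Standby offers & Lotteries\\
\midrule
Product form & $2$ & $2$ & $2$\\
Single crossing on both sides & $2$ & $2m$ & $\infty$\\
Arbitrary & $\Theta(\sqrt m)$ & $2m$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{Supremum of the ratio between the optimal profit in each class and the optimal posted-menu profit. The first row has an interval of qualities. The other rows have $m\ge2$ qualities.}
\label{tab:main}
\end{table}

\begin{example}\label{ex:run}
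There is one quality, and $0<\eps<1$.
A mass $\eps^2$ of consumers have value $1/\eps$ and the other $1-\eps^2$ have value $1$.
A mass $\eps$ of providers have cost $0$ and the other $1-\eps$ have cost $2/\eps$.
The best posted menu earns $\eps$, by selling either $\eps^2$ units at price $1/\eps$ or $\eps$ units at price $1$.
\end{example}

\xhdr{Rationing under single crossing.}
When both sides satisfy single crossing, a posted menu earns at least half as much as any random menus (Theorem~\ref{thm:sc}).
No regularity or separability is assumed.
Without product form the problem does not split across quality steps, so a bound for one good cannot be applied step by step.
We instead place an internal transfer price between the two sides, and trim every realized menu to qualities that both sides approve at that price.
A coupling then charges the profit of each original trade to two trades in the trimmed menus.

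\begin{excont}
Show a consumer the price $1$ with probability $\eps/(1+\eps)$, and the price $1/\eps$ otherwise.
Total demand is $\eps$, which is supplied at wage $0$.
The profit is $2\eps/(1+\eps)$, so the ratio tends to $2$ as $\eps\to0$.
\end{excont}

\xhdr{Rationing with arbitrary preferences.}
For arbitrary types, treating each quality separately gives the bound $2m$.
We prove the bound $\sqrt m+2$ (Theorem~\ref{thm:sqrt}) and show that it is tight up to a factor of about two (Theorem~\ref{thm:lower}).
The proof pairs a random price list with a random wage list.
One posted menu bounds the profit in terms of the short side of each quality, and another bounds it in terms of the long side.
The Cauchy--Schwarz inequality combines the two.
In the lower bound, single crossing fails only on the provider side, and only because providers differ in their fixed cost of participating.

\xhdr{Standby offers and upgrades.}
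The timing of rationing matters.
With standby offers the worst-case ratio is exactly $2m$, and with lotteries it is infinite, even under single crossing (Theorem~\ref{thm:standby}).
Product form removes these differences.
There we give a formula for the optimal profit over all schemes, in which the cost function is convexified as before and the two type distributions are ironed (Theorem~\ref{thm:product}).

\begin{excont}
A standby offer that serves with probability $\eps/(1+\eps)$ at unit price $1$, posted next to sure service at price $(\eps+1/\eps)/(1+\eps)$, also earns $2\eps/(1+\eps)$.
With one quality the two forms of rationing are equivalent.
\end{excont}

\subsection{Related work}

We build on \citet{LMX26}, who extend the screening model of \citet{MR78} to two sides.
To our knowledge, the factor $2$ under general single crossing and the ratios $\Theta(\sqrt m)$ and $2m$ are new.

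\xhdr{Rationing and ironing.}
For one good, optimal rationing corresponds to concavifying the revenue curve \citep{M81,W88,BR89}, and the factor $2$ is a folklore consequence.
\citet{LM22} find the optimal use of rationing and pooling for a monopolist who sells vertically differentiated goods to consumers with product-form values.
Theorem~\ref{thm:product} combines this kind of ironing with the convexification of \citet{LMX26}.
\citet{DKA21} study rationing on both sides of a one-good market with a redistributive objective.

\xhdr{Pricing with limited supply.}
If every provider can make only one quality at no cost, posted menus become envy-free pricings \citep{GHKKKM05}.
We borrow from that work the use of competitive equilibria with reserve prices.
Random menus are then the fluid benchmark of network revenue management \citep{GvR97,LvR08}.
They also appear as random item pricings under ex ante supply constraints in \citet{CRTT23}.
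Our $\Theta(\sqrt m)$ bounds hold in this one-sided case as well.

\xhdr{Lotteries.}
\citet{BCKW15} and \citet{HN19} show that lotteries can beat deterministic prices by an unbounded factor.
Our proof of Theorem~\ref{thm:standby} uses the method of Hart and Nisan, which places types at widely separated scales.
The infinite entries of Table~\ref{tab:main} are essentially their result, together with the observation that such types satisfy single crossing.
\citet{S06} shows that randomization can help under single crossing when bunching occurs.

\xhdr{Multidimensional two-sided markets.}
\citet{BCWWX26} prove that a budget-balanced mechanism can obtain half of the first-best gains from trade with independent multidimensional additive traders.
They study efficiency over all mechanisms, whereas we study the profit lost by restricting the mechanism.

\section{Preliminaries}\label{sec:prelim}

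There are $m$ qualities, numbered $1,\dots,m$, and $0$ stands for not trading.
Each of a unit mass of consumers wants at most one unit, and each of a unit mass of providers can produce at most one unit.

\xhdr{Types.}
A consumer's type is a vector of values $v\in\R^m$, and a provider's type is a vector of costs $c\in\R^m$.
We put $v_0=c_0=0$.
Utilities are quasilinear.
An \emph{instance} is a pair of type distributions with bounded support, known to the platform.
Atoms and correlation across qualities are allowed.

\xhdr{Demand and supply.}
Facing a price list $p\in\R^m$, with $p_0=0$, a consumer chooses $j\in\{0,\dots,m\}$ to maximize $v_j-p_j$.
A quality is withdrawn by pricing it above all values.
The platform breaks ties, and may split identical traders.
If mass $d_j$ chooses quality $j$ for each $j\ge1$, we call $d$ a \emph{demand vector at $p$}.
\emph{Supply vectors} at a wage list $w$ are defined in the same way, with providers maximizing $w_j-c_j$.

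\begin{definition}[Posted menu]
A \emph{posted menu} consists of a price list $p$, a wage list $w$, and a vector $x$ that is both a demand vector at $p$ and a supply vector at $w$.
Its profit is $x\cdot(p-w)$, and $\Pi$ is the supremum of this profit.
\end{definition}

This is the strict matching of \citet{LMX26}, which is without loss in their model.

\begin{definition}[Random menus]
A \emph{scheme of random menus} consists of finitely supported random pairs $(p,D)$ and $(w,S)$, where $D$ is a demand vector at $p$, $S$ is a supply vector at $w$, and $\E D=\E S$.
Its profit is $\E[D\cdot p]-\E[S\cdot w]$, and $\PR$ is the supremum of this profit.
\end{definition}

The list shown to a trader is independent of her type, and she chooses after seeing it.
For instance, suppose traders visit once, at uniformly random times, and output can be stored.
Then the arrival time plays the role of the random draw, and both price changes and stock-outs give random menus.

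\xhdr{Symmetry and shifts.}
A provider with cost $c$ facing wages $w$ acts like a consumer with value $-c$ facing prices $-w$.
So every statement about one side has a mirror image for the other.
Also, adding one vector $\Lambda$ to all values and costs changes no optimal profit, because transfers can be shifted by $\Lambda$ and the shifts cancel when the market clears.
A steep $\Lambda$ makes all values and costs positive and increasing in quality.
We use the word \emph{net} for quantities before such a shift.

We need two standard facts, both proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:clear}
\emph{(a)} For all floors $\ell\in\R^m$ and caps $x\in\R^m_{\ge0}$, there are a price list $p\ge\ell$ and a demand vector $d\le x$ at $p$ such that $d_j=x_j$ whenever $p_j>\ell_j$.

\emph{(b)} If $d$ is a demand vector at $p$ and $s$ is a supply vector at $w$, then
\[
\sum_{j=1}^m\min\{d_j,s_j\}\,(p_j-w_j)^+\le\Pi .
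\]
\end{lemma}

For a list of \emph{transfer prices} $\lambda\in\R^m$, let $\Pi_C(\lambda)=\sup d\cdot(p-\lambda)$ over all price lists and their demand vectors.
Let $\Pi_P(\lambda)=\sup s\cdot(\lambda-w)$ over all wage lists and their supply vectors.

\begin{proposition}\label{prop:dual}
For every instance, $\PR=\min_{\lambda}\,[\Pi_C(\lambda)+\Pi_P(\lambda)]$.
\end{proposition}

With random menus, then, the platform splits into a monopolist and a monopsonist who trade with each other at prices $\lambda$.
The ratio $\PR/\Pi$ measures how far this separation fails for posted menus.

\section{Rationing under Single Crossing}\label{sec:sc}

This section treats markets in which each side is ordered by one parameter, with no restriction on functional form.

\begin{definition}[Single crossing]
Consumers satisfy \emph{single crossing} if they can be indexed by a uniformly distributed rank $t\in(0,1]$ so that $a_j(t)=v_j(t)-v_{j-1}(t)$ is nonincreasing in $t$ for every $j=1,\dots,m$.
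Providers satisfy it if they can be indexed so that every $b_j(t)=c_j(t)-c_{j-1}(t)$ is nondecreasing in $t$.
\end{definition}

The condition includes the step $j=1$ from not trading to trading.
After a change on a null set, all $a_j$ and $b_j$ are left-continuous.
Every instance with one quality satisfies single crossing.

\begin{theorem}\label{thm:sc}
If both sides satisfy single crossing, then $\PR\le2\Pi$.
The factor $2$ is tight, already for one quality.
\end{theorem}

Following \citet{LMX26}, we describe each side by a \emph{trading distribution}.
This is a vector $y$ with $1\ge y_1\ge\dots\ge y_m\ge y_{m+1}=0$, where $y_j$ is the mass at quality $j$ or above.
It assigns rank $t$ the quality $q_y(t)=\max\{j:y_j\ge t\}$, or $0$ if $t>y_1$.
Quality $j$ is \emph{active} in $y$ if $y_j>y_{j+1}$.

\begin{lemma}\label{lem:sort}
Under single crossing, the largest revenue from a price list that induces $y$ is $R(y)=\sum_jy_ja_j(y_j)$.
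The smallest wage bill that induces $y$ is $W(y)=\sum_jy_jb_j(y_j)$.
Terms with $y_j=0$ are zero.
\end{lemma}

Some steps in $R(y)-W(y)$ may lose money and be taken only to reach higher qualities.
Moreover, the two sides may prefer to skip different qualities.
To reconcile them, fix a minimizer $\lambda$ in Proposition~\ref{prop:dual}.
A trader \emph{approves} quality $j$ if, at the transfer prices $\lambda$, she weakly prefers it to every lower quality and to not trading.
To \emph{trim} $y$, move each rank $t$ down to the highest quality at most $q_y(t)$ that both the consumer and the provider of rank $t$ approve.

Let $Y$ and $Z$ be the random trading distributions of the two sides in an optimal scheme.
We show that the expected profit from posting the trimmed $Y$, plus that from posting the trimmed $Z$, is at least $\PR$.
The proofs appear in Appendix~\ref{app:A}.

\section{Rationing with Arbitrary Preferences}\label{sec:general}

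We now drop all structure on the types.

\subsection{A square-root guarantee}

\begin{theorem}\label{thm:sqrt}
For every instance with $m$ qualities, $\PR\le(\sqrt m+2)\,\Pi$.
\end{theorem}

Lemma~\ref{lem:clear}(b) bounds margins weighted by the \emph{smaller} of demand and supply.
This is weak when a quality is offered rarely, since its demand is then far above its average volume whenever it is offered.
The next lemma provides a bound in terms of the \emph{larger} of the two.

\begin{lemma}\label{lem:resale}
For every wage list $w$ with supply vector $s$, there is a price list $\hat p\ge w$ such that
\[
s\cdot(\hat p-w)\le\Pi
\qquad\text{and}\qquad
(t-\hat p_j)\Pr[v_j\ge t]\le\Pi\quad\text{for all $j$ and all $t\in\R$.}
\]
\end{lemma}

The prices $\hat p$ resell the supply $s$ competitively, with the wages as reserve prices.
If many consumers value quality $j$ well above $\hat p_j$, then all of them are served and keep a large surplus, though possibly from other qualities.
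A uniform price increase collects that surplus.
The proofs of the lemma and the theorem appear in Appendix~\ref{app:B}.

\subsection{A lower bound from stock-outs}

\begin{theorem}\label{thm:lower}
For every integer $n\ge2$ and every $\eps>0$, there is an instance with $m=n^2$ qualities such that $\Pi>0$ and $\PR\ge(\sqrt m/2-\eps)\,\Pi$.
It has the following properties.
\begin{itemize}
\item[(i)] Values and costs are positive and increasing in quality, and consumers satisfy single crossing.
\item[(ii)] Each provider's cost of quality $j\ge1$ is $f+\mu j$, for private parameters $f,\mu>0$.
\item[(iii)] The gain is obtained with one wage list and one price list, by serving consumers in order of arrival until stocks run out.
\end{itemize}
The bound holds even if posted menus may downgrade or discard output.
\end{theorem}

Adding qualities that cost more than anyone values them gives the lower bound $\lfloor\sqrt m\rfloor/2$ for every $m$.

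The instance has $n$ blocks of $n$ qualities, and each block screens its own $n$ classes of consumers.
Consumers meant for a later block would rather buy from an earlier one, so a posted menu can screen with only one block.
Stock-outs remove the blocks one after another, which lets the platform screen with all $n$ in turn.
The construction appears in Appendix~\ref{app:B}.

\section{Standby Offers and Upgrades}\label{sec:lottery}

So far a trader has learned what is available before choosing.
We now allow the uncertainty to be resolved afterwards.

\begin{definition}[Lottery and standby schemes]
An \emph{offer} is a transfer together with a nonzero vector $g\in\R^m_{\ge0}$ with $\sum_jg_j\le1$, where $g_j$ is the probability of trading quality $j$.
A \emph{lottery scheme} shows each trader a finite menu of offers, drawn from a finitely supported distribution for her side.
She takes an offer of largest expected utility or declines, and aggregate demand must equal aggregate supply at every quality.
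It is a \emph{standby scheme} if every $g$ has only one nonzero coordinate.
The suprema of profit are $\PL$ and $\PS$.
\end{definition}

By construction, $\Pi\le\PR\le\PS\le\PL$.

\begin{theorem}\label{thm:standby}
\emph{(a)} For every instance, $\PS\le2m\,\Pi$.
For every $m$ this factor is tight, even under single crossing on both sides.

\emph{(b)} For every $m\ge2$, the ratio $\PL/\Pi$ is unbounded, even under single crossing on both sides.
\end{theorem}

The proof appears in Appendix~\ref{app:C}.

\subsection{The product-form model}

In the model of \citet{LMX26}, qualities form an interval $[0,\bar q]$.
A consumer's value is $\theta q$ and a provider's cost is $\mu c(q)$, where $c$ is absolutely continuous and strictly increasing with $c(0)=0$.
The scalars $\theta$ and $\mu$ have absolutely continuous distribution functions $F$ and $G$, each strictly increasing on a bounded interval of nonnegative numbers.
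In this subsection, menus and their distributions may be infinite, and a lottery may be any distribution on $[0,\bar q]$.
We also allow downgrading: for each $q>0$, aggregate supply at quality $q$ or above need only cover the corresponding demand.

Let $\rho(y)=yF^{-1}(1-y)$ and $\chi(y)=yG^{-1}(y)$, and let $\kappa$ be the derivative of the greatest convex minorant of $c$.
A \emph{contact quality} is one at which $c$ equals this minorant.
Theorems 3.1--3.3 of \citet{LMX26} give
\begin{equation}\label{eq:LMX}
\Pi=\int_0^{\bar q}\max_{0\le y\le1}\big[\rho(y)-\kappa(q)\chi(y)\big]\dd q .
\end{equation}
Write $\overline\rho$ for the least concave majorant of $\rho$ on $[0,1]$, and $\underline\chi$ for the greatest convex minorant of $\chi$.

\begin{theorem}\label{thm:product}
In the product-form model,
\[
\PR=\PS=\PL=\int_0^{\bar q}\max_{0\le y\le1}\big[\overline\rho(y)-\kappa(q)\underline\chi(y)\big]\dd q\ \le\ 2\Pi .
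\]
The optimum is attained by random menus under which only contact qualities are traded.
The factor $2$ is tight.
\end{theorem}

So the technology rules out the same qualities with or without rationing.
If both distributions are regular, meaning that $\rho$ is concave and $\chi$ is convex, then the optimal posted menu is optimal among all lottery schemes.
Without regularity, every profit guarantee relative to $\Pi$, including those of \citet{LMX26} for limited menus, holds with $\PL/2$ in place of $\Pi$.
The proof appears in Appendix~\ref{app:C}.

\section{Conclusion and Discussion}

Against random menus, market clearing costs at most half of the profit when both sides satisfy single crossing.
Private fixed costs on one side can raise the loss to a factor of order $\sqrt m$, and no preferences raise it further.
Against standby offers and lotteries, product form keeps the factor at $2$, but single crossing does not.

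We have not determined the leading constant in the square-root bound, which lies between $1/2$ and $1$.
Nor have we treated traders who choose when to arrive or who can wait for an offer to return.
Such behavior would weaken the stock-out scheme of Theorem~\ref{thm:lower}, and it would be useful to know how much of the gap remains.

\begin{thebibliography}{99}

\bibitem[Bergemann et~al.(2026)]{BCWWX26}
D.~Bergemann, Y.~Cai, K.~Wang, J.~Wu, and R.~Xu.
Second-best trade is half efficient in multidimensional markets.
arXiv:2611.14489, 2026.

\bibitem[Briest et~al.(2015)]{BCKW15}
P.~Briest, S.~Chawla, R.~Kleinberg, and S.~M. Weinberg.
Pricing lotteries.
\emph{Journal of Economic Theory}, 156, 2015.

\bibitem[Bulow and Roberts(1989)]{BR89}
J.~Bulow and J.~Roberts.
The simple economics of optimal auctions.
\emph{Journal of Political Economy}, 97(5), 1989.

\bibitem[Chawla et~al.(2023)]{CRTT23}
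S.~Chawla, R.~Rezvan, Y.~Teng, and C.~Tzamos.
Buy-many mechanisms for many unit-demand buyers.
In \emph{WINE}, 2023.

\bibitem[Dworczak et~al.(2021)]{DKA21}
P.~Dworczak, S.~D. Kominers, and M.~Akbarpour.
Redistribution through markets.
\emph{Econometrica}, 89(4), 2021.

\bibitem[Gallego and van Ryzin(1997)]{GvR97}
G.~Gallego and G.~van Ryzin.
A multiproduct dynamic pricing problem and its applications to network yield management.
\emph{Operations Research}, 45(1), 1997.

\bibitem[Guruswami et~al.(2005)]{GHKKKM05}
V.~Guruswami, J.~D. Hartline, A.~R. Karlin, D.~Kempe, C.~Kenyon, and F.~McSherry.
On profit-maximizing envy-free pricing.
In \emph{SODA}, 2005.

\bibitem[Hart and Nisan(2019)]{HN19}
S.~Hart and N.~Nisan.
Selling multiple correlated goods: Revenue maximization and menu-size complexity.
\emph{Journal of Economic Theory}, 183, 2019.

\bibitem[Liu and van Ryzin(2008)]{LvR08}
Q.~Liu and G.~van Ryzin.
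On the choice-based linear programming model for network revenue management.
\emph{Manufacturing \& Service Operations Management}, 10(2), 2008.

\bibitem[Liu et~al.(2026)]{LMX26}
Y.~Liu, M.~Ma, and M.~Xiao.
Two-sided screening in quality-differentiated markets.
arXiv:2611.06097, 2026.

\bibitem[Loertscher and Muir(2022)]{LM22}
S.~Loertscher and E.~V. Muir.
Monopoly pricing, optimal randomization, and resale.
\emph{Journal of Political Economy}, 130(3), 2022.

\bibitem[Mussa and Rosen(1978)]{MR78}
M.~Mussa and S.~Rosen.
Monopoly and product quality.
\emph{Journal of Economic Theory}, 18(2), 1978.

\bibitem[Myerson(1981)]{M81}
R.~B. Myerson.
Optimal auction design.
\emph{Mathematics of Operations Research}, 6(1), 1981.

\bibitem[Strausz(2006)]{S06}
R.~Strausz.
Deterministic versus stochastic mechanisms in principal--agent models.
\emph{Journal of Economic Theory}, 128(1), 2006.

\bibitem[Wilson(1988)]{W88}
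C.~A. Wilson.
On the optimal pricing policy of a monopolist.
\emph{Journal of Political Economy}, 96(1), 1988.

\end{thebibliography}

\appendix

\section{Omitted Proofs in Sections \ref{sec:prelim} and \ref{sec:sc}}\label{app:A}

\subsection{Proof of Lemma \ref{lem:clear}}

\begin{proof}
Let $U(p)=\E\max_{0\le j\le m}(v_j-p_j)$.
This function is convex.
Since subdifferentiation commutes with expectation, the demand vectors at $p$ are exactly the elements of $-\partial U(p)$.
For $x\ge0$, put $\Phi(p)=U(p)+x\cdot p$.

\xhdr{Part (a).}
Lowering a price that exceeds all values does not increase $\Phi$, as long as it stays above them.
Hence $\Phi$ has a minimizer $p$ on $\{p\ge\ell\}$.
The optimality conditions give a demand vector $d$ at $p$ with $x-d\ge0$ and $(x_j-d_j)(p_j-\ell_j)=0$ for all $j$.

\xhdr{Part (b).}
We first show that every $x$ with $0\le x\le d$ is a demand vector at some $p^*\ge p$.
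For any list $p'$, let $p'\vee p$ and $p'\wedge p$ be the coordinatewise maximum and minimum.
A consumer's utility at $p'\wedge p$ is the larger of her utilities at $p'$ and $p$, and her utility at $p'\vee p$ is at most the smaller.
Thus
\[
U(p'\vee p)+U(p'\wedge p)\le U(p')+U(p).
\]
Let $\delta=p-p'\wedge p=p'\vee p-p'\ge0$.
Since $-d\in\partial U(p)$, we have $U(p'\wedge p)\ge U(p)+d\cdot\delta\ge U(p)+x\cdot\delta$.
Together these give $\Phi(p'\vee p)\le\Phi(p')$.
So a minimizer $p^*$ of $\Phi$ among lists that are at least $p$ is a global minimizer.
Then $0\in\partial\Phi(p^*)$, which says that $x$ is a demand vector at $p^*$.

Now take $x_j=\min\{d_j,s_j\}$ if $p_j>w_j$, and $x_j=0$ otherwise.
By symmetry, $x$ is also a supply vector at some $w^*\le w$.
Hence $\Pi\ge x\cdot(p^*-w^*)\ge x\cdot(p-w)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:dual}}

\begin{proof}
If $\E D=\E S$, the profit equals $\E[D\cdot(p-\lambda)]+\E[S\cdot(\lambda-w)]$.
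So $\PR\le\Pi_C(\lambda)+\Pi_P(\lambda)$ for every $\lambda$.

Conversely, let $\varphi(\delta)$ be the supremum of $\E[D\cdot p]-\E[S\cdot w]$ subject to $\E D-\E S=\delta$.
It is concave because schemes can be mixed, and bounded above because types are bounded.
The zero vector and all unit vectors occur both as demand vectors and as supply vectors, so $\varphi$ is finite near $0$.
Let $\lambda$ be a supergradient at $0$.
Then $d\cdot p-s\cdot w\le\PR+\lambda\cdot(d-s)$ for all pairs $(p,d)$ and $(w,s)$.
This says $\Pi_C(\lambda)+\Pi_P(\lambda)\le\PR$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sort}}

\begin{proof}
By symmetry it suffices to treat consumers.
Set $p_j=\sum_{r\le j}a_r(y_r)$ when $y_j>0$, and withdraw the other qualities.
Step $r$ changes the utility of rank $t$ by $a_r(t)-a_r(y_r)$.
This is nonnegative for $r\le q_y(t)$ and nonpositive afterwards.
So $q_y(t)$ is an optimal choice, and the revenue is $R(y)$.

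Now let any list $p$ induce $y$.
In every assignment with trading distribution $y$, step $r$ goes to a mass $y_r$ of consumers.
The sorted assignment $q_y$ gives it to those with the largest $a_r$.
It therefore has at least the total value of the actual choices, and the same total payment.
Hence $q_y(t)$ is optimal at $p$ for almost every $t$.

Let $j$ be active, and let $i$ be the previous active quality, or $0$ if there is none.
Then $y_r=y_j$ for $i<r\le j$.
Almost all ranks just below $y_j$ weakly prefer $j$ to $i$, so left-continuity gives $p_j-p_i\le\sum_{r=i+1}^ja_r(y_r)$.
The revenue is the sum of $y_j(p_j-p_i)$ over these pairs, which is at most $R(y)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sc}}

\begin{proof}
Tightness is Example~\ref{ex:run}.
For the bound, we show that an optimal scheme assigns traders only qualities they approve, then trim it, and finally compare markups trade by trade.

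\xhdr{An optimal scheme.}
By Lemma~\ref{lem:sort}, $\PR$ is the supremum of $\E R(Y)-\E W(Z)$ over random trading distributions with $\E Y=\E Z$.
By Carath\'eodory's theorem, each side needs at most $m+2$ realizations.
The functions $R$ and $-W$ are bounded and upper semicontinuous, so an optimal pair $(Y,Z)$ exists.

Let $\lambda$ be a minimizer in Proposition~\ref{prop:dual}, put $\lambda_0=0$, and define the nonincreasing functions
\[
\alpha_r(t)=a_r(t)-(\lambda_r-\lambda_{r-1}),\qquad
\beta_r(t)=(\lambda_r-\lambda_{r-1})-b_r(t).
\]
For a trading distribution $y$, the markups earned from the consumer and the provider of rank $t$ are
\[
A_y(t)=\sum_{r\le q_y(t)}\alpha_r(y_r),\qquad B_y(t)=\sum_{r\le q_y(t)}\beta_r(y_r).
\]
Write $A(y)$ and $B(y)$ for their integrals over $t\in(0,1]$.
Posting $y$ on both sides earns $R(y)-W(y)=A(y)+B(y)$, which is therefore at most $\Pi$.
Also,
\[
\E A(Y)+\E B(Z)=\PR=\Pi_C(\lambda)+\Pi_P(\lambda)=\max A+\max B .
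\]
So every realization of $Y$ maximizes $A$, and every realization of $Z$ maximizes $B$.

\xhdr{Approval.}
Consumer $t$ approves $j$ when $\sum_{r=i+1}^j\alpha_r(t)\ge0$ for all $0\le i<j$.
For providers, replace $\alpha$ by $\beta$.
Everyone approves $0$, and approval at rank $t$ implies approval at all smaller ranks.

We claim that if $y$ maximizes $A$, then every consumer $t$ approves $q_y(t)$.
For $i$ up to the highest active quality, let $M_i=\sum_{r\le i}\alpha_r(y_r)$, with $M_0=0$.
Let $\iota(j)$ be the largest maximizer of $M_i$ over $0\le i\le j$.
Since $\iota$ is nondecreasing, $\iota(q_y(t))=q_{y'}(t)$ for a trading distribution $y'\le y$.
Since each $\alpha_r$ is nonincreasing,
\[
A_{y'}(t)\ge M_{\iota(q_y(t))}\ge M_{q_y(t)}=A_y(t).
\]
Optimality of $y$ forces $M_j\ge M_i$ for every active $j$ and every $i<j$.
For $j=q_y(t)$ we then have $\sum_{r=i+1}^j\alpha_r(t)\ge M_j-M_i\ge0$, because $t\le y_r$ for $r\le j$.
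This proves the claim.
By symmetry, if $z$ maximizes $B$, then every provider $t$ approves $q_z(t)$.

\xhdr{Trimming.}
Call $j$ \emph{good at $t$} if the consumer and the provider of rank $t$ both approve it.
By monotonicity and left-continuity, this holds exactly for $t\le\tau_j$, for some $\tau_j\in[0,1]$.
Define the trimmed trading distribution by
\[
y^\circ_i=\max_{j\ge i}\,\min\{y_j,\tau_j\}.
\]
Then $y^\circ\le y$, and $q_{y^\circ}(t)$ is the largest $j\le q_y(t)$ that is good at $t$.
Taking $t=y^\circ_j$ shows that every active quality $j$ of $y^\circ$ is good at $y^\circ_j$.
We will use the following consequence:
\begin{equation}\label{eq:prefix}
\sum_{r\le i}\alpha_r(y^\circ_r)\ge0\qquad\text{whenever $y^\circ_i>0$ and $i$ is good at $y^\circ_i$.}
\end{equation}
Indeed, cut $\{1,\dots,i\}$ after each active quality.
On each piece $y^\circ$ is constant, and the last quality of the piece is good at that constant.
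So each piece has a nonnegative sum.
In particular, $A_{y^\circ}(t)\ge0$ for all $y$ and $t$.

\xhdr{Charging one trade.}
Let $y$ maximize $A$, let $z$ maximize $B$, and suppose $q_y(t)=q_z(u)=j$.
We claim that
\begin{equation}\label{eq:charge}
A_y(t)\le A_{y^\circ}(t)+A_{z^\circ}(u).
\end{equation}
Let $i=q_{y^\circ}(t)\le j$.
From $y^\circ\le y$ we get $A_{y^\circ}(t)\ge\sum_{r\le i}\alpha_r(y_r)$.
If $i=j$, this proves \eqref{eq:charge}, since $A_{z^\circ}(u)\ge0$.
So assume $i<j$.
It remains to show that $A_{z^\circ}(u)\ge\sum_{r=i+1}^j\alpha_r(y_r)$.

No quality in $\{i+1,\dots,j\}$ is good at $t$.
Consumer $t$ approves $j$, so provider $t$ does not.
Provider $u$ does approve $j$, so $u<t$, and then consumer $u$ approves $j$ too.
Thus $j$ is good at $u$, which gives $q_{z^\circ}(u)=j$.
In particular $j$ is active in $z^\circ$.

Take $r$ with $i<r\le j$, and let $r'\le j$ be the first active quality of $z^\circ$ at or above $r$.
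It is good at $z^\circ_{r'}=z^\circ_r$ but not at $t$.
Hence $z^\circ_r<t\le y_r$, and so $\alpha_r(z^\circ_r)\ge\alpha_r(y_r)$.

Finally, suppose $i\ge1$.
Either $i$ is active in $z^\circ$, or $z^\circ_i=z^\circ_{i+1}<t$.
Since $i$ is good at $t$, in both cases it is good at $z^\circ_i$.
By \eqref{eq:prefix}, $\sum_{r\le i}\alpha_r(z^\circ_r)\ge0$, and for $i=0$ this sum is empty.
Therefore
\[
A_{z^\circ}(u)=\sum_{r\le j}\alpha_r(z^\circ_r)\ge\sum_{r=i+1}^j\alpha_r(y_r),
\]
which proves \eqref{eq:charge}.
Goodness treats the two sides alike, so symmetry gives $B_z(u)\le B_{y^\circ}(t)+B_{z^\circ}(u)$.

\xhdr{Coupling.}
Let $t$ be uniform and independent of $Y$, and let $u$ be uniform and independent of $Z$.
Then $\Pr[q_Y(t)\ge j]=\E Y_j=\E Z_j=\Pr[q_Z(u)\ge j]$ for all $j$.
So the pairs $(Y,t)$ and $(Z,u)$ can be coupled to satisfy $q_Y(t)=q_Z(u)$.
Taking expectations in \eqref{eq:charge} and its mirror image, and adding, gives
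\[
\PR=\E A(Y)+\E B(Z)\le\E\big[A(Y^\circ)+B(Y^\circ)\big]+\E\big[A(Z^\circ)+B(Z^\circ)\big]\le2\Pi. \qedhere
\]
\end{proof}

\section{Omitted Proofs in Section \ref{sec:general}}\label{app:B}

\subsection{Proof of Lemma \ref{lem:resale}}

\begin{proof}
Apply Lemma~\ref{lem:clear}(a) with floors $w$ and caps $s$, and call the result $(\hat p,d)$.
Then $s\cdot(\hat p-w)=d\cdot(\hat p-w)$, which is at most $\Pi$ by Lemma~\ref{lem:clear}(b).

For the second bound, suppose $\delta=t-\hat p_j>0$, as otherwise there is nothing to prove.
Every consumer with $v_j\ge t$ has utility at least $\delta$ at $\hat p$, so she buys some quality.
Let $x$ be the vector of these consumers' purchases.
Then $x\le d\le s$ and $\sum_ix_i=\Pr[v_j\ge t]$.

Raise the price of every quality by $\delta$.
The choices of these consumers remain optimal, so some demand vector at the new prices is at least $x$.
Every new price exceeds the corresponding wage by at least $\delta$.
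Lemma~\ref{lem:clear}(b) now gives $\delta\sum_ix_i\le\Pi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sqrt}}

\begin{proof}
Fix a scheme of random menus, and draw $(p,D)$ and $(w,S)$ independently.
Let $x=\E D=\E S$.
All sums below run over the qualities with $x_j>0$.
By independence, the profit equals
\begin{equation}\label{eq:pair}
\sum_j\E\Big[\frac{D_jS_j}{x_j}\,(p_j-w_j)\Big].
\end{equation}

\xhdr{Splitting the margin.}
Let $\hat p\ge w$ be the list that Lemma~\ref{lem:resale} gives for $(w,S)$.
The mirror image of that lemma, applied to $(p,D)$, gives $\hat w\le p$ with $D\cdot(p-\hat w)\le\Pi$ and $(\hat w_j-t)\Pr[c_j\le t]\le\Pi$ for all $j$ and $t$.
Put
\[
\xi_j=\min\big\{(p_j-\hat p_j)^+,\ (\hat w_j-w_j)^+\big\}.
\]
Both $\hat p_j-w_j$ and $p_j-\hat w_j$ are nonnegative.
So, whichever term attains the minimum,
\begin{equation}\label{eq:split}
p_j-w_j\le(\hat p_j-w_j)+(p_j-\hat w_j)+\xi_j .
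\end{equation}
The list $\hat p$ depends only on $(w,S)$.
Hence the first term of \eqref{eq:split} contributes $\E[S\cdot(\hat p-w)]\le\Pi$ to \eqref{eq:pair}.
In the same way, the second term contributes at most $\Pi$.

\xhdr{The remainder.}
Buyers of $j$ have $v_j\ge p_j$, and its producers have $c_j\le w_j$.
So Lemma~\ref{lem:resale} and its mirror image give $\max\{D_j,S_j\}\,\xi_j\le\Pi$ for each $j$.
Also $\xi_j\le(p_j-w_j)^+$, so Lemma~\ref{lem:clear}(b) gives $\sum_j\min\{D_j,S_j\}\,\xi_j\le\Pi$.
In every realization, therefore,
\[
\sum_jD_jS_j\,\xi_j^2=\sum_j\big(\max\{D_j,S_j\}\,\xi_j\big)\big(\min\{D_j,S_j\}\,\xi_j\big)\le\Pi^2 .
\]
By the Cauchy--Schwarz inequality and $\E[D_jS_j]=x_j^2$,
\[
\sum_j\E\Big[\frac{D_jS_j}{x_j}\,\xi_j\Big]
\le\Big(\sum_j\frac{\E[D_jS_j]}{x_j^2}\Big)^{1/2}\Big(\E\sum_jD_jS_j\,\xi_j^2\Big)^{1/2}
\le\sqrt m\;\Pi .
\]
The three contributions add up to at most $(\sqrt m+2)\Pi$.
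\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Fix a large number $L>n$, and put $\sigma=L/(L-1)$, so that $\sum_{h=1}^iL^h<\sigma L^i$.
We build the instance, evaluate the stock-out scheme, and then bound all posted menus.

\xhdr{The instance.}
Give the qualities \emph{labels} $r=1,\dots,m$, and let $k(r)=\lceil r/n\rceil$ be the \emph{block} of label $r$.
Labels are not positions on the quality ladder.
From lowest to highest quality, the ladder lists block $n$, then block $n-1$, and so on to block $1$, with increasing labels inside each block.
Write $h\preceq r$ if $h$ is at or below $r$ on the ladder.

Consumers form classes $i=0,\dots,m$, and class $i\ge1$ is said to belong to block $k(i)$.
For $i\ge1$, the classes $i,\dots,m$ together have mass $nL^{-i}$.
The net value of class $i$ for label $r$ is
\[
v^i(r)=\sum_{h\preceq r,\ h\le i}L^h .
\]
So the step up to label $h$ is worth $L^h$ to the classes $i\ge h$ and nothing to the others.
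Consumers therefore satisfy single crossing.

Take $H>\sigma L^m$, and shift by $\Lambda_j=H\big(2(m+1)j-j^2\big)$, where $j$ is the position on the ladder.
Each step of $\Lambda$ exceeds $H$.
For the label $r$ in position $j_0$, there is a mass $x_r\le L^{-r}$ of \emph{specialists}, with $x_r$ fixed below.
Their cost of position $j\ge1$ is
\[
Hj_0^2+2H(m+1-j_0)\,j=\Lambda_j+H(j-j_0)^2 .
\]
All remaining providers have the cost of some specialist plus $H$.
This gives (i) and (ii).
A specialist's net cost is $0$ for her own label, and every other net cost is at least $H$.

\xhdr{The stock-out scheme.}
Post net wage $0$ for every label, and buy $x_r$ units of label $r$ from its specialists.
Post the net prices
\[
p(r)=\Big(1-\frac1L\Big)\sum_{h\le r,\ k(h)=k(r)}L^h=L^r-L^{n(k(r)-1)} .
\]
Suppose exactly the blocks $k,\dots,n$ are in stock.
Classes $i\le n(k-1)$ have net value $0$ for all of these labels and do not buy.
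A class $i$ in block $k$ has net value $0$ for the later blocks.
Within block $k$, it gains from each step $h\le i$ and loses from each step $h>i$, so it buys label $i$.
A class $i>nk$ gains from every step in block $k$.
Label $nk$ is also of higher quality and lower net price than every label in a later block, and net values are nondecreasing along the ladder.
So this class buys label $nk$.

Thus only block $k$ sells, and the demand for each of its labels $r$ lies between $(1-1/L)nL^{-r}$ and $nL^{-r}$.
Define $x_r$ as $1/n$ times this demand.
If consumers arrive uniformly during $[0,1]$, then block $k$ sells from time $(k-1)/n$ and runs out at time $k/n$.
This is a scheme of $n$ equally likely menus that clears the market, so
\[
\PR\ge\sum_rx_r\,p(r)\ge n^2(1-1/L)^2 .
\]
In particular $\Pi>0$, by Theorem~\ref{thm:sqrt}.

\xhdr{Posted menus.}
Consider any posted menu.
No consumer pays a net price above $\sigma L^m<H$.
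So a unit loses money if it is discarded, downgraded, or made by anyone other than a specialist for its label.
Every other unit earns at most its net price.
Call a purchase \emph{counted} if it is of this last kind and its net price is positive.
The profit is at most the total net payment on counted purchases, and at most $L^{-r}$ units of label $r$ are counted.
If class $i$ makes a counted purchase of $r$, then $v^i(r)>0$, so $k(r)\le k(i)$.

All steps above a label $r$ have labels at most $nk(r)$.
Since any consumer could buy $r$,
\begin{equation}\label{eq:cap}
\text{no consumer pays a net price above }\ (\text{net price of }r)+\sigma L^{nk(r)} .
\end{equation}
Let $k$ be the first block containing a class that makes counted purchases.
There are three kinds of counted purchases.

First, a class $i$ in block $k$ may buy a label $r$ in block $k$.
It pays at most $v^i(r)<\sigma L^r$.
Each of the $n$ labels thus yields at most $\sigma$, for a total of at most $\sigma n$.

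Second, a class in block $k$ may buy a label in an earlier block.
Let $i$ be the least such class, and let $r$ be a label that it buys in this way.
The net price of $r$ is at most $\sigma L^i$, and $nk(r)\le i-1$.
By \eqref{eq:cap}, nobody pays more than $\sigma L^i(1+1/L)$.
These purchases have mass at most $nL^{-i}$, so they yield at most $\sigma n(1+1/L)$.

Third, the buyer may belong to a later block.
Some label in blocks $1,\dots,k$ is bought by a class in block $k$, so its net price is at most $\sigma L^{nk}$.
By \eqref{eq:cap}, nobody pays more than $2\sigma L^{nk}$.
The later blocks have mass at most $nL^{-nk-1}$, so they yield at most $2\sigma n/L$.

Hence $\Pi\le\sigma n(2+3/L)$.
The resulting lower bound on $\PR/\Pi$ tends to $n/2$ as $L\to\infty$.
\end{proof}

\section{Omitted Proofs in Section \ref{sec:lottery}}\label{app:C}

\subsection{Proof of Theorem \ref{thm:standby}}

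Both lower bounds use the following version of the construction of \citet{HN19}.

\begin{lemma}\label{lem:scales}
Let $g_1,\dots,g_N$ be lotteries, let $g_0=0$, and let $0<\eta\le1$.
Let $u_1,\dots,u_N\in[1-\eta,1]^m$ have positive, strictly increasing coordinates.
Suppose numbers $\gamma_i>0$ satisfy
\[
u_i\cdot g_i-\gamma_i\ge u_i\cdot g_h\qquad\text{for all }0\le h<i .
\]
Give consumer class $i$ mass $L^{-i}$ and net values $L^iu_i$, and give all other consumers net values $0$.
For all large $L$, with $\sigma=L/(L-1)$, the following hold.
\begin{itemize}
\item[(a)] The consumers satisfy single crossing.
\item[(b)] If each $g_i$ is offered at price $\gamma_iL^i$, then class $i$ takes $g_i$, and the revenue is $\sum_i\gamma_i$.
\item[(c)] Every price list has revenue at most $\sigma(1+m\eta)$, and at most $\sigma m\eta$ if some price is nonpositive.
\end{itemize}
\end{lemma}

\begin{proof}
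All steps of each $u_i$ are positive.
So for large $L$, every step is worth more to class $i+1$ than to class $i$, which is (a).

For (b), the condition on $\gamma_i$ shows that class $i$ weakly prefers $g_i$ to declining and to every earlier offer.
Once $L>1/\min_h\gamma_h$, every later offer costs more than $L^i$ and gives it negative utility.
Consumers with values $0$ decline.

For (c), the classes with $L^i\ge t$ have total mass at most $\sigma/t$, for every $t>0$.
Let $p_{\min}$ be the lowest price, and write each payment as $p_{\min}+(p_j-p_{\min})$.
The first terms total at most $\sigma$, and at most $0$ if $p_{\min}\le0$.
If $p_j>p_{\min}$, then only classes with $\eta L^i\ge p_j-p_{\min}$ buy quality $j$.
So the second terms total at most $\sigma\eta$ for each $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:standby}]
We prove the upper bound first and then give the two constructions.

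\xhdr{The bound $2m$.}
Fix a standby scheme, a quality $j$, and one consumer menu.
List the offers for $j$ that are taken by a positive mass.
Let their service probabilities be $0<\phi_1<\dots<\phi_k$ and their payments $\pi_1,\dots,\pi_k$, and put $\phi_0=\pi_0=0$.
Define $p_h=(\pi_h-\pi_{h-1})/(\phi_h-\phi_{h-1})$.
A consumer who takes offer $h$ has $v_j\ge p_h$, and also $v_j\le p_{h+1}$ if $h<k$.
So the $p_h$ are nondecreasing, and the mass $d_h$ taking offers $h,\dots,k$ satisfies $d_h\le\Pr[v_j\ge p_h]$.
The volume of quality $j$ is $\sum_h(\phi_h-\phi_{h-1})d_h$, and its revenue is $\sum_h(\phi_h-\phi_{h-1})d_hp_h$.

In the market with only quality $j$, some price at least $p_h$ has demand exactly $d_h$.
Post it with probability $\phi_h-\phi_{h-1}$, and sell nothing with probability $1-\phi_k$.
Do the same for every consumer menu, and symmetrically for every provider menu.
This gives random menus for the one-quality market that clear and earn at least the scheme's profit from $j$.
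By Theorem~\ref{thm:sc}, that profit is at most twice the best posted profit with only quality $j$, and so at most $2\Pi$.
Summing over $j$ gives $\PS\le2m\Pi$.

\xhdr{Tightness of $2m$.}
Fix a small $\delta>0$ and a large integer $K$.
Put $r_j=(1-\delta)^{2(m-j)}$ and $\omega_k=r_1(1-\delta)^{K-k}$.
Index the classes by pairs $(k,l)$ with $1\le k\le K$ and $1\le l\le m$, in lexicographic order, so that $N=Km$.
Let $g_{k,l}$ deliver quality $l$ with probability $\omega_k/r_l\le1$.
Let coordinate $j$ of $u_{k,l}$ be $r_j$ if $j=l$, and $(1-\delta)r_j$ otherwise.
These coordinates are strictly increasing and lie in $[1-\eta,1]$ for $\eta=2m\delta$.

We have $u_{k,l}\cdot g_{k,l}=\omega_k$, while every earlier lottery gives at most $(1-\delta)\omega_k$.
So Lemma~\ref{lem:scales} applies with $\gamma_{k,l}=\delta\omega_k$, and the revenue in part (b) is
\[
\Gamma=m\,r_1\big(1-(1-\delta)^K\big).
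\]

We now use this population on both sides, at different scales.
For small $\eps>0$, consumer class $i$ has mass $\eps^2L^{-i}$ and net values $\eps^{-2}L^iu_i$.
Provider class $i$ has mass $\eps L^{-i}$ and net costs $-\eps^{-1}L^iu_i$.
All other traders have net type $0$.
Rescaling masses and types inversely preserves the conclusions of Lemma~\ref{lem:scales}.
On the provider side, revenue means minus the net wage bill.

Give each side its rescaled menu from part (b).
For every quality, add an offer with service probability $\sqrt\eps$ and net transfer $0$.
If $\sqrt\eps<(1-\delta)\omega_1$, no class changes its choice.
Traders of type $0$ are indifferent between the added offers and declining.
They can therefore absorb any volumes of total mass at most $\sqrt\eps(1-\eps)$, and for small $\eps$ this suffices to clear the market.
Hence $\PS\ge2\Gamma$.

Consider a posted menu.
If its total volume exceeds $\eps^2$, then a consumer of type $0$ buys, so some net price is nonpositive.
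By part (c), the profit is at most $\sigma m\eta+\sigma(1+m\eta)$.
Otherwise the provider side contributes at most $\eps^2\cdot\eps^{-1}L^N$, and the profit is at most $\sigma(1+m\eta)+\eps L^N$.
Choose $\delta$ small, then $K$ large, then $L$ large, and finally $\eps$ small.
The ratio $\PS/\Pi$ approaches $2m$.

\xhdr{Lotteries.}
It suffices to treat $m=2$, since further qualities can be given no added value and a prohibitive common cost.
Let all providers have net cost $0$.
Fix an integer $n$, and index the classes by $(k,l)$ with $1\le k\le n^2$ and $1\le l\le n$, in lexicographic order.
With $\psi_l=l/(2n)$, define
\[
g_{k,l}=\frac{k}{n^2}\,(\cos\psi_l-\sin\psi_l,\ \sin\psi_l),\qquad
u_{k,l}=\tfrac12\,(\cos\psi_l,\ \cos\psi_l+\sin\psi_l).
\]
Then $u_{k,l}\cdot g_{k',l'}=k'\cos(\psi_l-\psi_{l'})/(2n^2)$.
Since $1-\cos(1/(2n))\ge1/(16n^2)$, Lemma~\ref{lem:scales} applies with $\eta=1$ and $\gamma_{k,l}=k/(32n^4)$.
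Providers supply the required volumes at net wage $0$.
So $\PL\ge\sum_{k,l}\gamma_{k,l}\ge n/64$, while $\Pi\le3\sigma\le6$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:product}}

\begin{proof}
We bound every lottery scheme by the stated integral, attain the bound with random menus, and compare it with \eqref{eq:LMX}.
Rank $t$ has $\theta=F^{-1}(1-t)$ among consumers and $\mu=G^{-1}(t)$ among providers.
The functions $\overline\rho$ and $\underline\chi$ are continuous and vanish at $0$, and $\underline\chi$ is nondecreasing.

\xhdr{Upper bound.}
Let $d(t,q)$ be the probability that consumer $t$ receives quality at least $q$, and put $D(q)=\int_0^1d(t,q)\dd t$.
Her expected quality $Q(t)=\int_0^{\bar q}d(t,q)\dd q$ is nonincreasing in $t$, because she chooses optimally.
Let $T(h)$ be the mass of ranks with $Q(t)\ge h$.
By the payment identity of \citet{M81} and voluntary participation, revenue is at most $\int_0^{\bar q}\rho(T(h))\dd h$.
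This is at most
\[
\int_0^{\bar q}\overline\rho(T(h))\dd h
=\int_0^1\overline\rho\,'(t)\,Q(t)\dd t
=\int_0^{\bar q}\!\!\int_0^1\overline\rho\,'(t)\,d(t,q)\dd t\dd q
\le\int_0^{\bar q}\overline\rho(D(q))\dd q .
\]
The last step holds because $\overline\rho\,'$ is nonincreasing and $0\le d\le1$.

Define $s(t,q)$ and $S(q)$ in the same way for providers, and repeat the argument for the expected effort $\int_0^{\bar q}s(t,q)c'(q)\dd q$.
The wage bill is at least
\[
\int_0^{\bar q}c'(q)\,\underline\chi(S(q))\dd q
\ge\int_0^{\bar q}c'(q)\,\underline\chi(D(q))\dd q
\ge\int_0^{\bar q}\kappa(q)\,\underline\chi(D(q))\dd q .
\]
The first inequality uses $S\ge D$.
The second is the cost comparison of \citet{LMX26}, which follows by integration by parts: $\underline\chi(D(q))$ is nonincreasing, and the gap between $c$ and its convex minorant is nonnegative and vanishes at $0$ and $\bar q$.
It is an equality when $D$ is constant on each open interval of noncontact qualities.
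Subtracting, and maximizing over $D(q)$ at each $q$, gives the upper bound.

\xhdr{Attainment.}
Let $x(q)$ be the largest maximizer of $\overline\rho(y)-\kappa(q)\underline\chi(y)$.
Since $\underline\chi$ and $\kappa$ are nondecreasing, $x$ is nonincreasing.
It is constant on each open interval of noncontact qualities, because $\kappa$ is.

For $y\in[0,1]$, let $y^-\le y\le y^+$ be the nearest points at which $\rho=\overline\rho$.
Draw $U$ uniformly from $[0,1]$.
Put $Y_U(y)=y^+$ if $y-y^-\ge U(y^+-y^-)$, and $Y_U(y)=y^-$ otherwise.
Then $Y_U$ is nondecreasing, $\E Y_U(y)=y$, and $\E\rho(Y_U(y))=\overline\rho(y)$.

Let $Y$ be the left-continuous version of the nonincreasing function $q\mapsto Y_U(x(q))$.
Define $Z$ in the same way from $\chi$ and $\underline\chi$.
Show traders the random schedules
\[
p(q)=\int_0^qF^{-1}(1-Y(h))\dd h,\qquad w(q)=\int_0^qc'(h)\,G^{-1}(Z(h))\dd h .
\]
The marginal utility of consumer $t$ at quality $h$ is nonnegative exactly when $t\le Y(h)$.
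So the prices induce $Y$ and collect $\int_0^{\bar q}\rho(Y(q))\dd q$.
In the same way, the wages induce $Z$ and cost $\int_0^{\bar q}c'(q)\chi(Z(q))\dd q$.

The functions $\E Y$ and $\E Z$ are left-continuous and equal $x$ almost everywhere, so the market clears.
Both $Y$ and $Z$ are constant on the noncontact intervals, so only contact qualities are traded.
The profit is $\int_0^{\bar q}[\overline\rho(x(q))-c'(q)\underline\chi(x(q))]\dd q$.
By the equality case above, this is the stated integral.

\xhdr{The factor $2$.}
For fixed $\kappa$, consider the market with one quality, values $\theta$, and costs $\kappa\mu$.
Its best posted profit is $\max_y[\rho(y)-\kappa\chi(y)]$, and its best profit from random menus is $\max_y[\overline\rho(y)-\kappa\underline\chi(y)]$.
Apply Theorem~\ref{thm:sc}, integrate over $q$, and use \eqref{eq:LMX} to obtain $\PL\le2\Pi$.

For tightness, take $c(q)=q$ on $[0,1]$.
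Approximate the quantile functions of Example~\ref{ex:run} by continuous, strictly monotone, piecewise linear ones, from below for values and from above for costs, with convergence at all continuity points.
The posted profit stays at most $\eps$.
Multiply all trading masses in the example's scheme by $1-\delta$, for a small $\delta>0$.
Along the approximation, the profit of this scheme tends to $(1-\delta)\,2\eps/(1+\eps)$.
Letting $\delta$ and $\eps$ tend to $0$ completes the proof.
\end{proof}

\end{document}
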